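# Optimal interpolating rates for subspace Newton methods in non-convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of finding an ε-stationary point of a non-convex function on $\mathbb R^n$ with Lipschitz gradient and Hessian, when each iteration uses derivatives only along a subspace of dimension τ. Known guarantees for subspace cubic Newton interpolate between coordinate descent and the full cubic Newton method. We determine the best possible interpolation. For methods that access the subspace Hessian through products with vectors, the optimal number of iterations in high dimension is, up to logarithms,

$$\varepsilon^{-3/2}+\frac n\tau\sqrt{1-\frac\tau n}\;\varepsilon^{-7/4}.$$

The lower bound allows exact oracles, randomization, unlimited memory and arbitrary adaptively chosen subspaces. Hence no fixed sampling ratio below one attains the cubic Newton rate: the omitted fraction of the space must be $\tilde O(\sqrt\varepsilon)$. For polynomially small sampling ratios, the lower bound persists when the whole subspace Hessian is returned to any fixed precision. The main tool is a bound on the speed at which adaptive observations of a Gaussian matrix can advance through its Krylov basis.

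## 1 INTRODUCTION

We seek a point with $\|\nabla f(x)\|\le\varepsilon$, where $f:\mathbb R^n\to\mathbb R$ is non-convex and $n$ is large. Subspace Newton methods keep their iterations affordable through updates of the form

$$x_{k+1}=x_k-S_k\big(S_k^\top\nabla^2f(x_k)S_k+\alpha_kI\big)^{-1}S_k^\top\nabla f(x_k),\qquad S_k\in\mathbb R^{n\times\tau}.$$

Zhao, Lucchi and Doikov (2025) analyze the version with random coordinates and cubic regularization, called SSCN. Their bound passes from $\varepsilon^{-2}$ to $\varepsilon^{-3/2}$ as τ grows to $n$. They aim for a strict benefit from curvature, and for the cubic Newton rate without using every coordinate. They name arbitrary subspaces and importance sampling as extensions.

This raises the question of what *any* rule for choosing subspaces and combining steps can achieve. Our contributions are the following.

- **Optimal interpolation:** we identify the optimal rate as a function of $\tau/n$, for methods whose subproblem solver uses Hessian-vector products (Theorems 4.1 and 4.2).
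- **A sharp threshold:** the exponent is $7/4$ for every fixed ratio $\tau/n<1$, even $0.99$. The exponent $3/2$ appears when $1-\tau/n$ falls to order $\sqrt\varepsilon$, and uniform coordinate sampling attains this threshold.
- **Whole subspace Hessians:** for polynomially small ratios, reading and storing every subspace Hessian does not improve on accelerated gradient descent (Theorem 4.3). Analogous lower bounds hold for linear systems (Theorem 4.4).

**Table 1.** Iteration complexity, with $\theta=1-\tau/n$ and smoothness constants omitted.

| Method | Subspaces | Iterations |
|---|---|---|
| Cubic Newton (Nesterov and Polyak, 2006) | $\tau=n$ | $O(\varepsilon^{-3/2})$ |
| SSCN (Zhao et al., 2025) | coordinates | $O\big((n/\tau)^{3/2}\varepsilon^{-3/2}+\sqrt{n\theta}\,(n/\tau)^2\varepsilon^{-2}\big)$ |
| Restarted AGD (Li and Lin, 2023) | coordinate sweeps | $O((n/\tau)\varepsilon^{-7/4})$ |
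| **This work**, Theorem 4.1 | coordinates and one extra vector | $\tilde O(\varepsilon^{-3/2}+(n/\tau)\sqrt\theta\,\varepsilon^{-7/4})$ |
| **This work**, Theorem 4.2 | arbitrary, adaptive | $\tilde\Omega(\varepsilon^{-3/2}+(n/\tau)\sqrt\theta\,\varepsilon^{-7/4})$ |

## 2 RELATED WORK

**Subspace Newton.** Gower et al. (2019) and Hanzely et al. (2020) treat convex objectives. In the non-convex case, Cartis et al. (2025) obtain the order $\varepsilon^{-3/2}$ with small Gaussian sketches when the Hessian has low rank. The guarantees of Higuchi et al. (2024) carry additional powers of $n/\tau$.

**Lower bounds for stationarity.** Carmon et al. (2020) prove that $\varepsilon^{-3/2}$ is optimal with full Hessians. The first-order bound $\Omega(\varepsilon^{-7/4})$ is due to Zhou (2026) for deterministic methods. Zhang et al. (2026) and Zhou, Sugiyama and Suzuki (2026) prove it for randomized ones. These results do not apply here, since one iteration may use far more than $\varepsilon^{-7/4}$ Hessian-vector products. We borrow the chain of gates from Carmon et al. The idea of linking gates through random linear systems is from Zhang et al. and Wu et al. (2026).

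**Lower bounds in linear algebra.** Simchowitz et al. (2018) and Braverman et al. (2020) count full matrix-vector products. Replacing a subspace query by τ products reveals the entire matrix within $n/\tau$ iterations. Kacham and Woodruff (2023) bound the number of rounds of non-adaptive linear measurements. We need rounds that are internally adaptive, and a progress bound per round with no amplification of errors.

**Acceleration.** Our algorithm combines two known ideas. A subspace Newton step acts like a regularized full step (Mutný et al., 2020). Failure of an accelerated convex solver certifies negative curvature (Carmon et al., 2017).

## 3 ALGORITHM

### 3.1 Notation and setting

The gradient of $f$ is $L_1$-Lipschitz, its Hessian is $L_2$-Lipschitz, and $f(0)-\inf f\le\Delta_0$. Norms are Euclidean or spectral unless marked otherwise. Put

$$\mu=\sqrt{L_2\varepsilon},\quad T=\frac{\sqrt{L_2}\,\Delta_0}{\varepsilon^{3/2}},\quad \kappa=\frac{L_1}{\mu},\quad \Lambda=\log(T\kappa),\quad\theta=1-\frac\tau n .$$

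We take ε small enough that $T$ and $\kappa/\Lambda^2$ exceed large absolute constants. The letters $c,C$ denote positive absolute constants. The rate of interest is

$$K^\star=T\Big(1+\frac n\tau\sqrt{\theta\kappa}\Big)=\frac{\sqrt{L_2}\,\Delta_0}{\varepsilon^{3/2}}+\frac n\tau\sqrt{1-\frac\tau n}\;\frac{L_1^{1/2}L_2^{1/4}\Delta_0}{\varepsilon^{7/4}}.$$

**Definition 3.1.** In one iteration, a *$(\tau,h)$-method* chooses $x\in\mathbb R^n$ and $S\in\mathbb R^{n\times\tau}$ with orthonormal columns. It receives $f(x)$, $S^\top\nabla f(x)$, and $S^\top\nabla^2f(x)Sy$ for up to $h$ adaptively chosen vectors $y$. Its choices may depend measurably on the entire past and on a random seed. It *succeeds* if, for every admissible $f$, it outputs an ε-stationary point with probability at least $2/3$.

This covers SSCN with a Krylov subsolver, together with any use of momentum, importance sampling or learned subspaces. We will allow $h$ to grow linearly with τ.

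### 3.2 Accelerated subspace Newton

For $\theta>1/32$ we run the restarted accelerated gradient method of Li and Lin (2023). It needs $O(T\sqrt\kappa)$ gradients, each of which costs $\lceil n/\tau\rceil$ iterations.

For $\theta\le1/32$ we use Algorithm 1, with

$$\lambda=\max\{\mu,32\theta L_1\},\quad a=1+\frac{\mu}{2\lambda},\quad D=\lceil C\Lambda\sqrt{\lambda/\mu}\rceil,\quad r=\tfrac14\sqrt{\varepsilon/L_2}.$$

Write $t_j$ for the Chebyshev polynomials of the first kind.

> **Algorithm 1.** Start at $x=0$ and repeat the following pass. Let $g=\nabla f(x)$, $H=\nabla^2f(x)$, $H_\mu=H+2\mu I$ and $H_\lambda=H+2\lambda I$. Return $x$ if $\|g\|\le\varepsilon$.
>
> 1. On each of $C\Lambda$ uniformly random sets of τ coordinates, run Lanczos to approximate the smallest eigenvalue of the corresponding block of $H$ within $\lambda/4$.
> 2. Set $s_0=0$, $s_1=-z_0$ and $s_{j+1}=2(as_j-z_j)-s_{j-1}$ for $1\le j<D$. Here $v_j=t_j(a)g+H_\mu s_j$, and $z_j\approx H_\lambda^{-1}v_j$ is computed by $C\Lambda$ Newton steps on random sets of τ coordinates.
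> 3. Put $s=s_D/t_D(a)$. If $\|s\|\le r$, return $x+s$. Otherwise move to $x+rs/\|s\|$.
>
> *Curvature test.* Test each Lanczos output, each of $v_0,\dots,v_D$, and $s$ when $\|s\|>r$, as soon as it is available. If a tested $v\neq0$ has $v^\top Hv\le-\mu\|v\|^2/2$, choose its sign so that $g^\top v\le0$. Move a distance $\mu/(2L_2)$ along $v$ and end the pass.

## 4 CONVERGENCE ANALYSIS

All proofs are in the appendix.

### 4.1 General convergence rate

**Theorem 4.1.** For $n\ge64$ and every $\tau\in[n]$, there is a successful $(\tau,h)$-method using $O(K^\star\Lambda^2)$ iterations, with $h=O(\sqrt\kappa\log n)$. If $\theta>1/32$, then $O(K^\star)$ iterations and $h=0$ suffice.

### 4.2 The limits of second-order information

**Theorem 4.2.** Let $B=\lceil(T\kappa)^C\rceil$. There is $n_0$, depending only on $L_1,L_2,\Delta_0,\varepsilon$, with the following property. If $n\ge n_0$ and $B(h+1)\le\tau\le n$, every successful $(\tau,h)$-method needs at least $cK^\star/\Lambda$ iterations in the worst case. If also $\theta\kappa\ge C\Lambda^2$, it needs at least $cK^\star$.

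For a fixed ratio $\tau/n\in(0,1)$, the high-dimensional complexity is therefore $\Theta(\varepsilon^{-7/4})$. The rate $\tilde O(T)$ is attainable exactly when

$$1-\tau/n=\tilde O\big(\sqrt{L_2\varepsilon}/L_1\big).$$

Some restriction on $h$ is necessary. With $h=\tau\ge2$, a method can assemble the entire Hessian in $O((n/\tau)^2)$ iterations and run full cubic Newton. For small ratios, however, even whole subspace Hessians do not help. We state this with inexact curvature, as in the model of Zhao et al. (2025).

**Theorem 4.3.** Fix any $\sigma>0$. Suppose each iteration additionally returns a matrix $Q$ with $\|Q-S^\top\nabla^2f(x)S\|\le\sigma$, and the method must succeed for all such answers. If $B(h+1)\le\tau\le n/B$ and $n\ge n_0(L_1,L_2,\Delta_0,\varepsilon,\sigma)$, it needs at least $c(n/\tau)T\sqrt\kappa$ iterations.

The bound does not depend on σ, and restarted accelerated gradient descent matches it up to a constant.

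**Theorem 4.4.** Consider strongly convex quadratics with condition number at most $\bar\kappa$, and the goal $\|x-x^\star\|\le\delta\|x^\star\|$ with $\delta\le c$. Let $B=\lceil(\bar\kappa/\delta)^C\rceil$, $B(h+1)\le\tau$ and $\theta\bar\kappa\ge C$. For $n$ large enough, reaching this goal with probability $2/3$ requires

$$c\,\frac n\tau\sqrt{\theta\bar\kappa}\,\log\frac1\delta$$

iterations. If $\tau\le n/B$, the same holds with the additional answers of Theorem 4.3.

### 4.3 A speed limit in the Krylov basis

Let $W$ be a $d\times d$ GOE matrix, with density proportional to $\exp(-d\|W\|_F^2/4)$. Define $U_0=1$, $U_1(t)=t$ and $U_{j+1}=tU_j-U_{j-1}$. For a random unit vector $z$, the vectors $u_j=U_j(W)z$ are asymptotically the orthonormal Krylov basis started at $z$.

In an *exploration*, an observer adaptively reads linear functionals of $W$ and of other independent Gaussian variables. At time 0, after arbitrary preliminary observations, it is given an independent uniform unit vector $z$. Let $\mathcal F_k$ be its knowledge after $k$ further rounds.

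Given $\mathcal F_k$, the matrix $W$ is Gaussian with covariance $\frac2d(\mathrm{Id}-\Pi_k)$. Here $0\preceq\Pi_k\preceq\mathrm{Id}$ acts on symmetric matrices. Put

$$\Gamma_k=\mathbb E_Z[Z^2],\qquad Z\sim\mathcal N\big(0,\tfrac2d\Pi_k\big).$$

Thus $x^\top\Gamma_kx$ measures how much of the product $Wx$ is known.

The terms $O(1)$ and $o(1)$ below refer to $d\to\infty$ with the dimension-independent parameters fixed. They are uniform over observers. Fix $p\in(0,1/2]$.

**Definition 4.5.** Round $k$ is *ω-limited* if, outside an event of probability $o(1)$,

$$\Gamma_k\preceq(1-\omega+o(1))I+R_k .$$

Here $R_k$ is $\mathcal F_k$-measurable, $0\preceq R_k\preceq\omega I$ and $\operatorname{tr}R_k\le2pd$. Moreover, $R_k$ is a linear combination, with coefficients bounded by $O(1)$, of $O(1)$ matrices of norm at most one that are $\mathcal F_{k-1}$-measurable.

Informally, a fraction ω of every product stays unknown, except along a few directions determined before the round.

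**Theorem 4.6.** Suppose $\operatorname{tr}\Pi_k\le pd^2$ throughout, and round $i$ is $\omega_i$-limited. Let $\gamma_i$ be independent geometric variables on $\{1,2,\dots\}$ with success probabilities $\omega_i$, and put $\pi_j(k)=\mathbb P(\gamma_1+\dots+\gamma_k\ge j)$. Then, for $j\le J$,

$$\mathbb E\big\|\mathbb E[u_j\mid\mathcal F_k]\big\|^2\le\pi_j(k)+CJ^5\sqrt p+o(1).\tag{1}$$

Further, let $u=\sum_{j=J_0}^Jc_ju_j$ with $J_0\ge1$ and $\sum c_j^2\le1$. Any collection of at most $pd$ points $w_i$ in the unit ball that are $\mathcal F_k$-measurable satisfies

$$\mathbb E\max_i\langle w_i,u\rangle^2\le2J\pi_{J_0}(k)+CJ^7\sqrt p+o(1).\tag{2}$$

A limited round thus advances about $1/\omega$ Krylov steps. For $\tau\le n/4$, we show that about $n/(4\tau)$ iterations form one limited round. For larger τ, we hide a problem of dimension about $\theta n$ along a random subspace. The omitted directions then mask $W$, at the cost of a factor $1/\theta$ in smoothness.

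## 5 LIMITATIONS

The lower bounds are high-dimensional. We do not track $n_0$, and we require $\tau\ge B$. The proof of Theorem 4.3 needs $\sigma>0$, so the case of exact whole subspace Hessians remains open. Logarithmic gaps remain near $\tau=n$. All statements concern the worst case and are compatible with practical gains on structured problems.

## 6 CONCLUSION

The optimal interpolation between first-order and cubic Newton rates is governed by the factor $(n/\tau)\sqrt{1-\tau/n}$. Adaptive subspace selection cannot improve it. In the model of Theorem 4.2, the cubic Newton rate requires all but a fraction $\tilde O(\sqrt{L_2\varepsilon}/L_1)$ of the space.

# APPENDIX

## A PROOF OF AUXILIARY LEMMAS

We use the following standard facts.

- The Gaussian Poincaré inequality: $\operatorname{Var}\phi(\xi)\le\|\operatorname{Cov}\xi\|\,\mathbb E\|\nabla\phi(\xi)\|^2$.
- $\|W\|\to2$ in every $L^q$.
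- For independent uniform unit vectors $z,z'$ and φ continuous near $[-2,2]$, the form $z^\top\phi(W)z$ tends in probability to the semicircle integral of φ, and $z^\top\phi(W)z'\to0$. For polynomials, convergence holds in every $L^q$.
- The $U_j$ are orthonormal for the semicircle law, and $|U_j|\le j+1$ on $[-2,2]$.
- For $m\ge d$, the singular values of a standard Gaussian $m\times d$ matrix lie within $\sqrt d+t$ of $\sqrt m$ with probability at least $1-2e^{-t^2/2}$.

**Lemma A.1.** Let ξ be standard Gaussian. Let $\mathcal F$ be generated by adaptive linear observations of ξ, and let $\mathsf P$ project onto the span of their coefficient vectors. Given $\mathcal F$, we have $\xi\sim\mathcal N(\mathsf P\xi,I-\mathsf P)$. For every polynomial map φ with Jacobian $D\phi$,

$$\mathbb E\|\mathbb E[\phi\mid\mathcal F]\|^2\le\|\mathbb E\phi\|^2+\mathbb E\big\|\mathbb E[D\phi\mid\mathcal F]\,\mathsf P\big\|_F^2 .$$

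*Proof.* After Gram–Schmidt and padding, the observations are $\langle\xi,e_i\rangle$, with predictable orthogonal vectors $e_i$ of length one or zero. The first claim follows by induction.

Let $\mathbb E_i$ condition on the first $i$ observations. Given the first $i-1$, the vector $\mathbb E_i\phi$ is a function of $\langle\xi,e_i\rangle$ with derivative $\mathbb E_i[D\phi]e_i$. The Poincaré and Jensen inequalities give

$$\mathbb E\|\mathbb E_i\phi-\mathbb E_{i-1}\phi\|^2\le\mathbb E\|\mathbb E_i[D\phi]e_i\|^2\le\mathbb E\|\mathbb E[D\phi\mid\mathcal F]e_i\|^2 .$$

Sum these orthogonal martingale increments. ∎

We apply this lemma conditionally on $z$ and on the random seed. The generating function $\sum_jU_j(W)t^j=(I-tW+t^2I)^{-1}$ gives

$$U_j(W)-U_j(W')=\sum_{a+b=j-1}U_a(W)(W-W')U_b(W').\tag{3}$$

For $j\le J$, the derivative of $W\mapsto u_j$ therefore has norm at most $\mathsf L=J\max_{a<J}\|U_a(W)\|^2$. Also $(\mathsf L-J^3)_+\to0$ in every $L^q$.

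**Lemma A.2.** At any time of an exploration with $\operatorname{tr}\Pi\le pd^2$, and for $1\le j\le J$,

$$\operatorname{Cov}(u_j\mid\mathcal F)\preceq\tfrac2d\,\mathbb E[\mathsf L^2\mid\mathcal F]\,I,\qquad \tfrac1d\,\mathbb E\big\|\mathbb E[U_j(W)\mid\mathcal F]\big\|_F^2\le4J^6p+o(1).$$

*Proof.* The first bound is the conditional Poincaré inequality.

For the second, draw $Z\sim\mathcal N(0,\frac2d\Pi)$ conditionally independently of $W$, and put $W'=W-\mathbb E[W\mid\mathcal F]+Z$. Then $W'$ is a GOE matrix independent of $\mathcal F$. By the law of total variance, $\mathbb E\|W-W'\|_F^2=\frac4d\mathbb E\operatorname{tr}\Pi\le4pd$. Now (3) gives

$$\mathbb E\|U_j(W)-U_j(W')\|_F^2\le(4J^6p+o(1))d.$$

Conclude by Jensen's inequality and $\mathbb EU_j(W')=o(1)I$. ∎

## B CONVERGENCE OF ACCELERATED SUBSPACE NEWTON

*Proof of Theorem 4.1.* Section 3.2 covers $\theta>1/32$, so let $\theta\le1/32$. A full gradient or a full product $Hv$ costs two iterations: use $v$ together with each half of the coordinates. The method is monotone, as shown below, so $\|g\|^2\le2L_1\Delta_0=2T\kappa\varepsilon^2$.

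*Step 1.* Suppose $\lambda_{\min}(H)=-\nu\le-\lambda$, with unit eigenvector $v$. Let $v_\perp$ be its part on the omitted coordinates. With probability at least $1/2$ we have $\|v_\perp\|^2\le2\theta$, and then

$$(v-v_\perp)^\top H(v-v_\perp)=-\nu+2\nu\|v_\perp\|^2+v_\perp^\top Hv_\perp\le-\tfrac34\lambda .$$

From a random start, Lanczos attains additive accuracy $\lambda/4$ with probability at least $1/2$ using $O(\sqrt{L_1/\lambda}\log n)$ products (Kuczyński and Woźniakowski, 1992). Each trial thus triggers the curvature test with probability at least $1/4$. In Step 2 we may therefore assume $H\succeq-\lambda I$.

*Step 2.* When solving a system with $H_\lambda$, let $e$ be the current error. Exact minimization over the sampled coordinates does at least as well as removing those coordinates of $e$. The expected squared $H_\lambda$-norm of the new error is at most

$$(L_1+2\lambda)\theta\|e\|^2\le\tfrac18\,e^\top H_\lambda e.$$

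With $O(\sqrt\kappa)$ products, conjugate gradients attains three quarters of the exact decrease. The expected contraction factor is then at most $1/2$. While $\|v_j\|\le4\sqrt\kappa\|g\|$, Markov's inequality shows that $C\Lambda$ steps give

$$\|H_\mu(z_j-H_\lambda^{-1}v_j)\|\le\|g\|/(2D^2).$$

All failure probabilities so far are an arbitrarily large negative power of $T\kappa$, so a union bound covers the whole run.

Up to errors of norm $\|g\|/D^2$, the $v_j$ obey the Chebyshev recurrence in the matrix $aI-H_\mu H_\lambda^{-1}$. On the eigenspaces of $H$ with eigenvalue at least $-\mu$, this matrix has spectrum in $[0,1]$. There, each error is amplified at most $D$ times, so that component of $v_j$ has norm at most $2\|g\|$. Consequently

$$v_j^\top Hv_j\le-\mu\|v_j\|^2+8\kappa\mu\|g\|^2 .$$

The test fires if $\|v_j\|\ge4\sqrt\kappa\|g\|$. If it never fires, then $\|g+H_\mu s\|=\|v_D\|/t_D(a)\le\varepsilon/100$.

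*Step 3.* If $\|s\|\le r$, then $\|\nabla f(x+s)\|\le\varepsilon/100+2\mu r+L_2r^2/2\le\varepsilon$. Otherwise put $u=s/\|s\|$. If the test does not fire, then $q=u^\top Hu>-\mu/2$ and $g^\top u\le\varepsilon/100-(q+2\mu)r$. Hence

$$f(x+ru)-f(x)\le\frac{r\varepsilon}{100}-\Big(\frac q2+2\mu\Big)r^2+\frac{L_2r^3}6\le-\frac{r\varepsilon}3 .$$

By Taylor's bound, a curvature step decreases $f$ by at least $\mu^3/(24L_2^2)$. There are thus at most $24T+1$ passes, each costing $O(D\Lambda)=O((1+\sqrt{\theta\kappa})\Lambda^2)$ iterations. ∎

## C THE SPEED LIMIT

### C.1 Proof of Theorem 4.6

We may assume $J^4\sqrt p\le1$. Fix a round $k\ge1$, and write $\omega=\omega_k$ and

$$\hat u_j=\mathbb E[u_j\mid\mathcal F_k],\qquad H_a=\mathbb E[U_a(W)\mid\mathcal F_k],\qquad e_j(k)=\mathbb E\|\hat u_j\|^2\le1+o(1).$$

Apply Lemma A.1 to $u_{j+1}$, whose mean given $z$ is $o(1)$. Let $Z\sim\mathcal N(0,\frac2d\Pi_k)$ be conditionally independent of $W$. By (3) and the triangle inequality in $L^2$,

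$$\sqrt{e_{j+1}(k)}\le\big(\mathbb E\,\hat u_j^\top\Gamma_k\hat u_j\big)^{1/2}+\sum_{a=1}^{j}\big\|\mathbb E[U_a(W)Zu_{j-a}\mid\mathcal F_k,Z]\big\|_{L^2}+o(1).\tag{4}$$

*The sum.* Put $b=j-a$. Since $\Pi_k\preceq\mathrm{Id}$, the square of a summand is at most $\frac2d\mathbb E\|\mathcal T\|_F^2$, where

$$\mathcal T=\mathbb E[U_a(W)\otimes u_b\mid\mathcal F_k]=H_a\otimes\hat u_b+\mathbb E[U_a(W)\otimes(u_b-\hat u_b)\mid\mathcal F_k].$$

For a random scalar $Y$ and a centered random vector $v$, we have $\|\mathbb E[Yv]\|^2\le\mathbb E[Y^2]\,\|\operatorname{Cov}v\|$. Apply this to each entry of $U_a(W)$. By Lemma A.2, the last tensor has expected squared norm $O(1)$, so it contributes $o(1)$.

Since $\|u_b\|\to1$ in every $L^q$, the same lemma gives $\frac2d\mathbb E\|H_a\otimes\hat u_b\|_F^2\le8J^6p+o(1)$. The sum in (4) is thus at most $3J^4\sqrt p+o(1)$.

*The first term.* Let $v=u_j-\mathbb E[u_j\mid\mathcal F_{k-1}]$. For an $\mathcal F_{k-1}$-measurable matrix $M$ of norm at most one, the Poincaré inequality gives

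$$\mathbb E\operatorname{Var}(v^\top Mv\mid\mathcal F_{k-1})\le\tfrac8d\,\mathbb E[\|v\|^2\mathsf L^2]=o(1).$$

The matrix $R_k$ is a bounded combination of $O(1)$ such matrices. So, even though its coefficients may depend on $v$,

$$\mathbb E\,v^\top R_kv=\mathbb E\operatorname{tr}\big(R_k\operatorname{Cov}(v\mid\mathcal F_{k-1})\big)+o(1)\le4J^6p+o(1).$$

By Jensen's inequality, the same bound holds with $\mathbb E[v\mid\mathcal F_k]$ in place of $v$. Now use $\hat u_j=\mathbb E[u_j\mid\mathcal F_{k-1}]+\mathbb E[v\mid\mathcal F_k]$ and $R_k\preceq\omega I$ to obtain

$$\mathbb E\,\hat u_j^\top\Gamma_k\hat u_j\le(1-\omega)e_j(k)+\Big(\sqrt{\omega\,e_j(k-1)}+2J^3\sqrt p\Big)^2+o(1).$$

The exceptional event of Definition 4.5 contributes $o(1)$, because $\Gamma_k\preceq2I$. Substituting into (4),

$$e_{j+1}(k)\le(1-\omega)\,e_j(k)+\omega\,e_j(k-1)+CJ^4\sqrt p+o(1).\tag{5}$$

We have $e_0(k)=1$. For $j\ge1$, independence of $z$ and Lemma A.2 give $e_j(0)\le4J^6p+o(1)$. By memorylessness, $\pi_j(k)$ satisfies (5) with equality and no error terms. Induction on $j$ proves (1).

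For (2), split $u$ into its conditional mean and the remainder. The mean has expected squared norm at most $\sum_{j=J_0}^Je_j(k)$. By Lemma A.2, the remainder has second moment at most $(2J^7+o(1))/d$ along each $w_i$. Sum the latter bound over $i$. ∎

### C.2 Limited rounds

A round whose observations are all chosen at its start is 1-limited. Indeed, $\Gamma_k$ is then $\mathcal F_{k-1}$-measurable, $\Gamma_k\preceq(1+1/d)I$, and $\operatorname{tr}\Gamma_k=\frac2d\operatorname{tr}\Pi_k\le2pd$. Take $R_k=\Gamma_k/(1+1/d)$.

For adaptive rounds we use a variational bound. A *null perturbation* is a change of the Gaussian data on which every observed functional vanishes. Let $D$ be its $W$-component. Its *cost* is $2/d$ times its squared norm in standardized coordinates, so that $D$ contributes $\|D\|_F^2$.

By the variational formula for orthogonal projection, $\langle M,(\mathrm{Id}-\Pi_k)M\rangle\ge2\langle M,D\rangle-\text{cost}$ for symmetric $M$. Apply this to $M=(xe^\top+ex^\top)/2$, for each standard basis vector $e$, with any null perturbations indexed by $e$. Summing gives

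$$x^\top\Gamma_kx\le\Big(1+\frac1d\Big)\|x\|^2-\frac2d\sum_e\big(2x^\top D_ee-\text{cost}_e\big).\tag{6}$$

**Lemma C.1 (small subspaces).** Fix $s>0$ and $m\ge1$, and let $W_1,\dots,W_m$ be further independent GOE matrices. Allow two kinds of observations:

- $v^\top Ww$, where the vectors $w$, called probes, number at most $pd/2$;
- $v^\top(W+sW_i)v'$, where each index $i$ belongs to one round.

Let $V_i$ be the span of the vectors used with index $i$, and assume $\sum_i(\dim V_i)^2\le pd^2/2$. Then $\operatorname{tr}\Pi_k\le pd^2$.

Suppose a round first reads $Ww$ for all earlier probes, and then adaptively uses vectors spanning a subspace $\mathcal S$ of dimension at most $d/2$. This round is $1/12$-limited.

*Proof.* The trace bound follows by counting independent functionals.

Let $X$ be the span of earlier probes, and let $P$ project onto $X^\perp$. Let $Q$ project onto a $\lfloor d/12\rfloor$-dimensional subspace of $(\mathcal S+X)^\perp$. Let $P_i$ project onto $V_i$. Sums over $i$ below involve *earlier* rounds only.

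On matrices with $E=PEQ$, define $\mathcal K(E)=\sum_iPP_iEP_iQ$. This operator is symmetric, with spectrum in $[0,m]$ and rank at most $pd^2/2$. Put

$$g(t)=(1-t/m)^{\lceil m/s^2\rceil},\qquad \tilde g(t)=2g(t)-(1+t/s^2)g(t)^2 .$$

On $[0,m]$ we have $0\le g\le(1+t/s^2)^{-1}$. Hence $0\le\tilde g\le1$ there, and $\tilde g(0)=1$.

Set $E_0=(Px)(Qe)^\top$, $E=g(\mathcal K)E_0$ and $D_e=(E+E^\top)/2$. Perturb each earlier $W_i$ by $-P_iD_eP_i/s$. This is a null perturbation, since $D_e$ annihilates $X$ and has zero compression to $\mathcal S$. Expanding its cost,

$$2x^\top D_ee-\text{cost}_e=\tfrac12\langle E_0,\tilde g(\mathcal K)E_0\rangle+e^\top Ex-\tfrac12\langle E,E^\top\rangle-\frac1{2s^2}\sum_i\langle P_iEP_i,P_iE^\top P_i\rangle .$$

The last three terms form a bounded combination of $O(1)$ products $\langle Mx,e\rangle\langle M'x,e\rangle$, with $\|M\|,\|M'\|\le1$. Their sum over $e$ is $O(1)\|x\|^2$.

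Define the symmetric matrix Θ by $x^\top\Theta x=\frac1d\sum_e\langle E_0,\tilde g(\mathcal K)E_0\rangle$. Then (6) gives $\Gamma_k\preceq(1+o(1))I-\Theta$. Moreover,

$$0\preceq\Theta\preceq\tfrac1{12}I,\qquad \operatorname{tr}\Theta\ge\frac{\dim\ker\mathcal K}{d}\ge\frac d{12}-1-pd .$$

Expand the polynomial $\tilde g(\mathcal K)$. This writes Θ as a combination of $O(1)$ words in $P$ and the earlier $P_i$, all $\mathcal F_{k-1}$-measurable. The new subspace enters only through the coefficients. These are fixed multiples of normalized traces of words in $Q$ and the $P_i$, so they are bounded. Take $R_k=\frac1{12}I-\Theta$. ∎

**Lemma C.2 (large subspaces).** Let $n-\tau\ge8d$, and let $G\in\mathbb R^{(n-d)\times d}$ have independent $\mathcal N(0,1/d)$ entries. A probe $(y,w)\in\mathbb R^{n-d}\times\mathbb R^d$ reads

$$v=Gw,\qquad G^\top y,\qquad G^\top v-Ww .$$

Each of these is linear given the preceding observations. *Completing* the probe means also reading $Ww$. If there are at most $pd/2$ probes, then $\operatorname{tr}\Pi_k\le pd^2$.

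Suppose a round completes all earlier probes, then probes adaptively inside a subspace of dimension at most $\tau+1$ fixed at its start. This round is $1/12$-limited.

*Proof.* Let $X$ be the span of the $w$-parts of earlier probes, and let $X_1$ also include the current ones. Let $P,P_1$ project onto their orthogonal complements. The operator $\Pi_k$ vanishes on matrices $M=P_1MP_1$, which gives the trace bound.

Let $\mathcal Y\subset\mathbb R^{n-d}$ be the orthogonal complement of $GX$, the earlier $y$-parts, and the $y$-projection of the current subspace. Then $\dim\mathcal Y\ge4d$.

After the completions, the block of $G$ from $X^\perp$ to $\mathcal Y$ is unobserved, so it still has independent Gaussian entries. With probability $1-o(1)$, its smallest singular value is at least $1/2$. On this event, for every $x$ there is $\zeta\in\mathcal Y$ with $G^\top\zeta=\bar x:=Px$ and $\|\zeta\|\le2\|\bar x\|$.

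Put $\bar e=P_1e$, and perturb $W$ and $G$ by

$$D_e=(\bar x\bar e^\top+\bar e\bar x^\top)/12,\qquad E=\zeta\bar e^\top/12 .$$

Every probe $(y,w)$, with $v=Gw$, has $Ew=0$, $E^\top y=0$ and $E^\top v=\langle\bar x,w\rangle\bar e/12=D_ew$. Earlier probes also have $D_ew=0$. The perturbation is therefore null, and

$$\text{cost}_e=\|D_e\|_F^2+2\|E\|_F^2\le\tfrac1{12}\|\bar x\|^2\|\bar e\|^2,\qquad \sum_e2x^\top D_ee\ge\tfrac16\|\bar x\|^2\operatorname{tr}P_1 .$$

Since $\operatorname{tr}P_1\ge d/2$, inequality (6) gives $\Gamma_k\preceq(1+1/d)I-P/12$. Take $R_k=(I-P)/12$. ∎

## D PROOF OF THE LOWER BOUNDS

### D.1 The hard function

Fix integers $\ell,N\ge1$, and put

$$A=\ell^2\big(2\cosh(1/\ell)\,I-W\big).$$

Draw independent uniform unit vectors $z_1,\dots,z_N$, and define

$$b_t=\ell^{-1/2}\sum_{j=\ell}^{2\ell-1}U_j(W)z_t,\qquad a_t=\ell^{-1/2}\sum_{j=3\ell+1}^{4\ell}U_j(W)z_t .$$

The three-term recurrence and the facts in Appendix A show that, in probability,

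$$\ell^2\,u_i^\top A^{-1}u_j\to\frac{e^{-|i-j|/\ell}-e^{-(i+j+2)/\ell}}{2\sinh(1/\ell)}.\tag{7}$$

Indeed, the right side is the decaying solution of $2\cosh(1/\ell)\phi_i-\phi_{i-1}-\phi_{i+1}=\delta_{ij}$ with $\phi_{-1}=0$. For $i,j\in[\ell,4\ell]$ it lies in $[0.018\ell,\ell/2]$.

So the following hold with probability $1-o(1)$:

- $\frac12I\preceq A\preceq6\ell^2I$;
- the vectors $a_t,b_t$ are orthonormal up to $o(1)$;
- their $A^{-1}$-inner products lie in $[1/100,1]$ for equal indices, and are $o(1)$ for different indices.

Let $c_0=10^{-3}$ and $\Phi=2+\arctan$. Fix a smooth nondecreasing Ψ that equals 0 on $(-\infty,c_0]$ and 1 on $[2c_0,\infty)$. Fix a smooth χ with values in $[0,1]$ that equals 1 on $[0,1]$ and 0 on $[2,\infty)$. With $\rho=C\sqrt N$, define

$$F_t(w)=\tfrac12w^\top Aw-\chi(\|w\|/\rho)\sum_{i=1}^t\Psi(\langle a_{i-1},w\rangle)\,\Phi(\langle b_i,w\rangle),\qquad F=F_N .$$

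The factor Ψ for $i=1$ is replaced by 1.

**Lemma D.1.** On the event above, $F(0)-\inf F\le4N$, $\|\nabla^2F\|\le C\ell^2$, and $\nabla^2F$ is $C$-Lipschitz. If $\|\nabla F(w)\|\le10^{-4}$, then $\|w\|<\rho$ and $\langle a_N,w\rangle\ge2c_0$.

*Proof.* Each linear form enters at most one summand. The sum is therefore at most $4N$, its gradient has norm at most $C\sqrt N$, and its second and third derivatives have norm at most $C$. The $j$-th derivative of the cutoff has norm at most $C\rho^{-j}$. For every $\rho\ge\sqrt N$, the product obeys bounds of the same orders. This proves the first three claims.

A point with small gradient has $\|Aw\|\le C\sqrt N$. So $\|w\|<\rho$ if the constant in ρ is large. At such a point,

$$Aw=\nabla F(w)+\sum_t(\alpha_ta_t+\beta_tb_t),$$

where $0\le\alpha_t,\beta_t\le C$ and $\beta_t=\Psi(\langle a_{t-1},w\rangle)\Phi'(\langle b_t,w\rangle)$. With $m_t=\alpha_t+\beta_t$, it follows that

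$$|\langle b_t,w\rangle|\le m_t+c_0,\qquad\langle a_t,w\rangle\ge m_t/100-c_0 .$$

Suppose the factor Ψ in summand $t$ equals 1. If $m_t<1/2$, then $|\langle b_t,w\rangle|\le1$ and $\beta_t\ge1/2$, a contradiction. Hence $m_t\ge1/2$ and $\langle a_t,w\rangle\ge2c_0$. Induct on $t$. ∎

We use two embeddings into $\mathbb R^n$.

**Case $\tau\le n/4$.** Take $d=n$ and $\tilde F_t=F_t$. A round consists of $\lfloor n/(4\tau)\rfloor$ iterations. Their subspaces and query points span at most $n/2$ dimensions. The probes are the query points and the vectors $Sy$. Lemma C.1 applies.

**Case $\tau>n/4$.** Take $d=\lfloor\theta n/8\rfloor$ and

$$\tilde F_t(y,w)=F_t(w)+\frac{\ell^2}2\big\|\sqrt{n/d}\,y-Gw\big\|^2 .$$

A round is one iteration, with the same choice of probes. The observations of Lemma C.2 determine the product of the quadratic part's Hessian with each probe. With probability $1-o(1)$ we have $\|G\|\le3\sqrt{n/d}$. Writing $\tilde F=\tilde F_N$, the identity $\nabla F=\nabla_w\tilde F+\sqrt{d/n}\,G^\top\nabla_y\tilde F$ then gives $\|\nabla F\|\le4\|\nabla\tilde F\|$.

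In both cases $\|\nabla^2\tilde F\|\le C\ell^2/\theta$, and the bounds on the gap and the third derivative are unchanged. A round contains at least $n/(8\tau)$ iterations. Once $a_1,\dots,a_{t-1}$ and $b_1,\dots,b_t$ are known, a round of answers for $\tilde F_t$ can be computed within one $1/12$-limited round.

### D.2 Proof of Theorems 4.2 and 4.3

*Scaling.* First assume $\theta\kappa\ge C\Lambda^2$. Take

$$\ell=\lfloor c\sqrt{\theta\kappa}\rfloor,\quad N=\lfloor cT\rfloor,\quad \beta=C\sqrt{\varepsilon/L_2},\quad f(x)=4\cdot10^4\,\varepsilon\beta\,\tilde F(x/\beta).$$

By Section D.1, with probability $1-o(1)$ the function $f$ is admissible, and its ε-stationary points satisfy the hypothesis of Lemma D.1. It suffices to argue about $\tilde F$. Note that $d\ge n/(16\kappa)\to\infty$.

*An idealized run.* Extend the method arbitrarily to answers that no admissible function would give. We run it in $N$ stages. Stage $t$ has three parts.

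1. Reveal $z_t$, and compute $b_t$ in $2\ell-1$ rounds. Each completes earlier probes and reads one new product $Ww$. In the second case it also reads $Gw$, and $(0,w)$ counts as a probe. These rounds are 1-limited.
2. Answer $\lfloor\ell/24\rfloor$ rounds of the method's iterations using $\tilde F_t$.
3. Compute $a_t$ with $2\ell+1$ more such products.

Parts 1 and 3 are not charged to the method. The number of probes is at most

$$N\ell(n/\tau)(h+1)+4N\ell\le N\ell n/B+4N\ell .$$

Hence Lemmas C.1 and C.2 apply with $p=CN\ell\kappa/B$.

*Whole Hessians.* For Theorem 4.3, split each round into groups of at most $\lfloor n/(B\tau)\rfloor$ consecutive iterations, using at most $B$ groups. In group $i$, compute $Q$ with $W$ replaced by $W+sW_i$, where $s=\sigma/(3L_1)$.

There are at most $N\ell B$ groups, so with probability $1-o(1)$ every error is at most σ. Also $\sum_i(\dim V_i)^2\le N\ell n^2/B$. Lemma C.1 still applies.

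*Comparison with the true run.* Call a query of stage $t$ *bad* if its $w$-part has $\|w\|\le2\rho$ and $\langle a_i,w\rangle\ge c_0$ for some $i\ge t$. Near any other query, $F_t=F$.

For geometric variables with parameter $1/12$, Chernoff's bound gives

$$\mathbb P(\gamma_1+\dots+\gamma_k>M)=\mathbb P\big(\mathrm{Bin}(M,\tfrac1{12})<k\big)\le e^{-M/96}\qquad(k\le M/24).\tag{8}$$

For $i=t$, apply (2) to $a_t$ with $J_0=3\ell+1$ and $J=4\ell$. Part 1 advances exactly $2\ell-1$ steps, so (8) gives $\pi_{J_0}\le e^{-\ell/96}$. For $i>t$, the vector $z_i$ is independent of the run so far, and (2) applies with $k=0$. By Markov's inequality, a bad query occurs with probability at most

$$CN^2\rho^2\big(\ell e^{-\ell/96}+\ell^7\sqrt p\big)+o(1).$$

This is below $1/4$ if the constants in $\theta\kappa\ge C\Lambda^2$ and in $B$ are large.

Treat the output as one more query. If no query is bad, the idealized and true runs coincide. By Lemma D.1, no query point is then stationary. A successful method therefore needs at least

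$$N\lfloor\ell/24\rfloor\frac n{8\tau}-1\ge c\,T\frac n\tau\sqrt{\theta\kappa}\ge c'K^\star$$

iterations. This proves Theorem 4.3, where $\theta\ge3/4$, and the second claim of Theorem 4.2.

*The remaining range.* If $\theta\kappa<C\Lambda^2$, then $\theta\le1/2$ and $K^\star\le CT\Lambda$. It suffices to prove a lower bound of $cT$.

Take $d=n$, $A=I$ and $a_t=b_t=z_t$. The proof of Lemma D.1 applies, now with $\|\nabla^2F\|\le C$. Answer the $t$-th iteration using $F_t$. Its query point is independent of $z_t,\dots,z_N$, so it is bad with probability $o(1)$. The same comparison shows that $N-1$ iterations do not suffice. ∎

### D.3 Proof of Theorem 4.4

Use $F(w)=\frac12w^\top Aw-z^\top w$ with $\ell=\lfloor c\sqrt{\theta\bar\kappa}\rfloor$, and embed it as in Section D.1. With probability $1-o(1)$, the Hessian lies between $cI$ and $C\ell^2\theta^{-1}I$, so its condition number is at most $\bar\kappa$. An accurate output has $\|w-w^\star\|\le4\delta\|w^\star\|$, where $w^\star=A^{-1}z$.

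Put $M=\lfloor\frac\ell2\log(1/\delta)\rfloor$, $J=M+\ell$ and $u=\ell^{-1/2}\sum_{j=M+1}^Ju_j$. By (7) and Parseval's identity for the semicircle law, with probability $1-o(1)$,

$$\|w^\star\|\le\ell^{-3/2},\qquad\langle u,w^\star\rangle\ge\ell^{-3/2}\sqrt\delta/8 .$$

For small δ, an accurate output therefore satisfies $\langle u,w\rangle\ge c\sqrt\delta\,\|w\|>0$.

Use the rounds of Section D.2, with $p=CJ\bar\kappa/B$. By (2) and (8), after $\lfloor M/24\rfloor$ rounds this inequality has probability at most

$$C\delta^{-1}\big(Je^{-M/96}+J^7\sqrt p\big)+o(1)<\tfrac14 .$$

These rounds contain at least $c(n/\tau)\sqrt{\theta\bar\kappa}\log(1/\delta)$ iterations. ∎
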